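# ON THE LOGARITHMIC COST OF POST DIMENSION REDUCTION INFERENCE IN GAUSSIAN MULTI-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

After sufficient dimension reduction, a model is fitted in a particular basis of the estimated central subspace. Kim, Li, Yu and Li obtained root-$n$ inference when this basis consists of eigenvectors with distinct eigenvalues. We show that the instability near tied eigenvalues can be moved elsewhere but cannot be removed. We consider Gaussian regression with a polynomial link of $q\ge2$ indices and a fixed number $p\ge q+2$ of predictors. Risk is averaged over a uniformly distributed subspace and a prior on the link, and the loss ignores the signs and, optionally, the order of the indices. If cubic links are allowed and the prior density is bounded below near a radial link, then every choice of basis and every estimator incur average squared error of order at least $(\log n)/n$, for the sufficient predictors and for the fitted coefficients. The same bound holds for the squared median diameter of honest confidence regions of level above $3/4$. Principal Hessian directions followed by least squares attain this rate under a regularity condition on the prior. In two benchmark models with $q=2$, the second requiring $p$ to be large enough, we find the exact constant and show that varimax or quartimax rotation attains it. For a radial link and $q\ge3$, we determine the constant within a factor less than two.

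*Key words and phrases.* Central subspace, Cramér–Rao inequality, Ginzburg–Landau energy, identifiability, principal Hessian directions, varimax.

**1. Introduction.** Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by $q$ linear combinations $\eta^{\mathsf T}X$ that carry all its information about a response $Y$. The regression determines only the column space of $\eta$, the central subspace (Li [13]). Yet the loadings that an analyst reports, and the coefficients $\theta$ of a model fitted to $\eta^{\mathsf T}X$, refer to individual columns. Inference about them requires a rule for selecting a basis.

Kim, Li, Yu and Li [12] take the eigenvectors of the SDR matrix as the basis. They derive the influence function of the resulting two-step estimator and obtain a normal limit for $\sqrt n(\hat\theta-\theta)$. In this theory the reduction step changes the variance but not its order. Their condition (C3) requires distinct eigenvalues, and their variance formula contains the reciprocal eigenvalue gaps. Their Section 2.4 points out that ties are exceptional. One might therefore hope to select a better basis and dispense with the condition.

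In this article, we determine how much can be gained in this way in Gaussian regression with a polynomial link, for fixed $q\ge2$ and $p\ge q+2$. The statistician may choose both the estimator and the population basis that it estimates, and both may depend on $n$. Errors of sign and order are not charged. Our results concern risk averaged over a prior, and are as follows.

(1) Suppose that cubic links are allowed and the prior density is bounded below near a radial link. Then the average squared error is of order at least $(\log n)/n$, separately for $\eta$ and for $\theta$. So is the average squared median diameter of any honest confidence region of level above $3/4$ (Theorem 1). For regular priors, one of the procedures of [12] attains this order (Theorem 2), so no other method improves its rate. For these priors, an analyst who is told the basis has risk $O(1/n)$.

(2) For a known radial link, the optimal risk for a basis is asymptotically between $(\log n)/8$ and $\{(q-1)/(4q)\}\log n$ times the information bound for the subspace. For $q=2$ the two constants agree, and varimax rotation of an efficient estimate is optimal (Theorem 3).

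(3) In a two-index model with $2k\ge8$ coefficients, noise variance $\sigma^2$ and sufficiently large $p$, the optimal risk for the coefficients is asymptotic to $(k-1)\sigma^2(\log n)/(4n)$. Quartimax rotation of the coefficients attains it (Theorem 4).

If the order of the predictors must also be reproduced, the constants in (2) and (3) double.

It is known that topology can force a procedure to be discontinuous. Ellis [4] bounds the size of the singular sets of many data-analytic maps, and Dym, Lawrence and Siegel [3] rule out continuous canonical forms under rotations. Jennrich [9] describes the standard errors of rotated factor loadings near singularities. These works do not give optimal sampling risks. Wahl [19] proves lower bounds for eigenspaces in invariant models, and Cutler, Díaz and Drusvyatskiy [2] relate statistical difficulty to the distance from an ill-posed problem. There the target is prescribed, whereas we also optimize over the target. Rohe and Zeng [17] justify the varimax rotation of Kaiser [11] through leptokurtic factors, while our optimality result assumes no such structure. To our knowledge, the lower bound $(\log n)/n$ over all choices of basis, and the exact constants, are new.

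The proof rests on the observation that the risk of an estimator controls a Ginzburg–Landau energy of its expectation, with length scale $n^{-1/2}$. The logarithmic energy of a vortex is classical (Bethuel, Brezis and Hélein [1]), and Lemma 2 adapts the ball construction of Sandier [18] and Jerrard [10]. See Ignat and Jerrard [8] for surfaces, and Monteil, Rodiac and Van Schaftingen [15] for general target manifolds. A related divergence occurs in the theory of Wannier functions (Monaco et al. [14]).

Section 2 sets up the problem and proves the basic inequalities. Section 3 establishes the rate, Section 4 treats the constants, and Section 5 concludes.

**2. General framework for lower bounds.** We first define the risks. We then construct spheres of subspaces that admit no continuous basis, and compute what this costs an estimator.

2.1. *Conventions, losses and average risks.* We observe $n$ independent copies of
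$$
Y=f(X)+\sigma\varepsilon,\qquad f(x)=\theta(\eta^{\mathsf T}x),\tag{2.1}
$$
where $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ are independent and $\eta^{\mathsf T}\eta=I_q$. The link $\theta$ lies in the space $\mathcal V$ of polynomials of degree at most $d$ on $\mathbb R^q$, with the norm of $L^2(N(0,I_q))$. We identify $\theta$ with its coefficient vector in an orthonormal basis. Let $\mathcal H$ be the corresponding space on $\mathbb R^p$, and write $U=\eta^{\mathsf T}X$. The quantities $q\ge2$, $p\ge q+2$, $d\ge2$ and $\sigma>0$ are fixed. Matrices and derivatives carry the Frobenius norm, and $c,C$ are positive constants independent of $n$.

A link is *radial* if it is a polynomial in $|u|^2$. If $\theta$ is not constant along any direction, the central subspace is $\mathcal S(f)=\operatorname{span}(\eta)$. This holds almost surely under every prior used below.

A *convention* is a measurable map assigning an orthonormal basis $\eta_n(f)$ of $\mathcal S(f)$ to each $f$. It determines the coefficients $\theta_n(f)=f\circ\eta_n(f)$. Every exhaustive reduction functional in [12], with ties broken arbitrarily, is a convention.

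An orthogonal matrix $O$ acts by $\eta\cdot O=\eta O$ and $\theta\cdot O=\theta\circ O$. We treat two groups $G$, indexed by $\nu$. For $\nu=2$, $G$ consists of the diagonal sign matrices. For $\nu=4$, it consists of the signed permutation matrices. With $\tau$ standing for either $\eta$ or $\theta$, set
$$
\rho(\tau,\tau')=\min_{O\in G}\|\tau\cdot O-\tau'\|.
$$

Let $\Pi$ be the law of $f$ when $\eta$ is uniformly distributed and $\theta$ is drawn independently from a prior $\mu$. Define
$$
R_n^\tau=\inf\int E_f\,\rho^2\{\hat\tau,\tau_n(f)\}\,d\Pi(f),\tag{2.2}
$$
where the infimum is over all conventions and all estimators. The cases $\tau=\eta$ and $\tau=\theta$ are optimized separately.

Fix $\alpha\in(0,1/4)$. A confidence region is *honest* if, for $\Pi$-almost every $f$, it meets the $G$-orbit of $\tau_n(f)$ with probability at least $1-\alpha$. Let $D_n(f)$ be the smallest median of its $\rho$-diameter under $f$. Let $W_n^\tau$ be the infimum of $\int D_n^2\,d\Pi$ over all conventions and honest regions.

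2.2. *Spheres of central subspaces.* Let $M$ be the unit sphere of $\mathbb C^2$ modulo multiplication by $e^{it}$. In the quotient metric, $M$ is a round two-dimensional sphere of area $\pi$. Given orthonormal vectors $\eta_1,\dots,\eta_q,w_1,w_2\in\mathbb R^p$, put
$$
\begin{gathered}
z=\eta_1+i\eta_2,\qquad z'=w_1+iw_2,\qquad z(s)=s_1z+s_2z',\\
\eta(s)=(\operatorname{Re}z(s),\operatorname{Im}z(s),\eta_3,\dots,\eta_q).
\end{gathered}\tag{2.3}
$$
The columns of $\eta(s)$ are orthonormal. Multiplying $s$ by $e^{it}$ rotates the first two by the angle $t$, so their span $\mathcal S_s$ depends only on the point of $M$.

Let $\mathcal F$ be the bundle over $M$ whose fiber consists of the orthonormal bases of $\mathcal S_s$ modulo $G$. The fiber is $SO(q)/G^+$, where $G^+=G\cap SO(q)$. We measure lengths of paths of bases with $\rho$.

LEMMA 1. *Let $B_1,\dots,B_m\subset M$, $m\ge0$, be disjoint closed discs whose radii have a sufficiently small sum $r$. Let $v$ be a smooth section of $\mathcal F$ outside their interiors, and let $L_j$ be its length along $\partial B_j$. Then*
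$$
\sum_jL_j^2\ge(1-Cr)\,8\pi^2/\nu .
$$
*In particular, $m\ge1$.*

PROOF. Give the universal cover of $SO(q)$ the bi-invariant metric induced by the Frobenius norm, and write $|\gamma|$ for the distance from $\gamma$ to the identity. The preimage of $G^+$ is the fundamental group of $SO(q)/G^+$.

Over $B_j$, formula (2.3) provides an oriented basis field with uniformly bounded derivative. Relative to it, $v|_{\partial B_j}$ is a loop in $SO(q)/G^+$ of length at most $L_j+Cr$. If $\gamma_j$ represents its free homotopy class, then $|\gamma_j|\le L_j+Cr$.

Choose another small disc $B_0$, disjoint from the others, and trivialize the bundle of oriented bases over $B_0$ and over its complement. By (2.3), the transition loop is homotopic to one full rotation of the first two coordinates. Its class $\gamma_0$ is nontrivial in $\pi_1(SO(q))$. Since $v$ extends over $B_0$, a product of conjugates of $\gamma_1,\dots,\gamma_m$ equals $\gamma_0^{\pm1}$. Hence $\sum_{j\ge1}|\gamma_j|\ge|\gamma_0|$.

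If $\gamma\ne1$ lies over $O\in G^+$, then $|\gamma|=\|A\|$ for a nonzero skew-symmetric $A$ with $e^A=O$. Put $\ell=2\sqrt2\pi$. If $O=I$, then $\|A\|\ge\ell$. A sign matrix $O\ne I$ has eigenvalue $-1$, which gives $\|A\|\ge\ell/2$. Any other signed permutation has a cycle block of trace zero, and so has an eigenvalue with nonpositive real part, which gives $\|A\|\ge\ell/4$.

Thus $|\gamma_0|\ge\ell$, and every nontrivial $\gamma_j$ has $|\gamma_j|\ge\ell/\nu$. It follows that
$$
\sum_jL_j^2\ge(1-Cr)\sum_{j\ge1}|\gamma_j|^2\ge(1-Cr)\ell^2/\nu.\qquad\square
$$

2.3. *Energy and information.* To take expectations modulo $G$, we embed the quotient. Let $\mathcal E$ be $\mathbb R^{p\times q}$ or $\mathcal V$, according as $\tau=\eta$ or $\theta$. Remove the points fixed by some $O\in G\setminus\{I\}$, and call the rest $\mathcal E_0$. The removed subspaces have codimension at least two. For $\mathcal V$, this holds because $-I$ moves every nonzero linear form, while any $O\ne\pm I$ moves both a linear and a quadratic form. Hence $\mathcal E_0/G$ is a Riemannian manifold whose distance is $\rho$.

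By Nash's theorem, every smooth Riemannian manifold, compact or not, has a smooth isometric embedding in a Euclidean space (Nash [16], Gromov [5]). Let $\Xi$ be such an embedding of $\mathcal E_0/G$ in $\mathbb R^N$. It extends continuously to a $G$-invariant map on $\mathcal E$ with
$$
|\Xi(\tau)-\Xi(\tau')|\le\rho(\tau,\tau').\tag{2.4}
$$

A *test sphere* is a smooth map $s\mapsto f_s$ from $M$ to $\mathcal H$ with $\mathcal S(f_s)=\mathcal S_s$. When $\tau=\theta$, we also require each link $f_s\circ\eta(s)$ to be *asymmetric*, meaning that it is fixed by no orthogonal matrix other than $I$.

Map a basis $\eta$ of $\mathcal S_s$ to $\Xi(\eta)$ or to $\Xi(f_s\circ\eta)$, as appropriate, and let $\mathcal N_s$ be the image. These maps embed $\mathcal F$ smoothly in $M\times\mathbb R^N$. By compactness, there is an $a>0$ such that they multiply lengths within each fiber by at least $a$. For $\tau=\eta$, we may take $a=1$.

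LEMMA 2. *For every test sphere, every $\kappa>0$ and all smooth maps $u_n:M\to\mathbb R^N$,*
$$
\liminf_{n\to\infty}\frac1{\log n}\int_M\big\{|\nabla u_n|^2+\kappa n\operatorname{dist}^2(u_n(s),\mathcal N_s)\big\}\,ds\ge\frac{2\pi a^2}{\nu}.
$$

PROOF. Passing to a subsequence, we may assume that the integral is $O(\log n)$. Write $\psi(s)=\operatorname{dist}(u_n(s),\mathcal N_s)$ and fix a small $\delta>0$. Within distance $2\delta$ of $\mathcal N_s$, nearest-point projection is smooth in both the point and $s$. Its derivative in the point has operator norm at most $1+C\delta$, and its derivative in $s$ is bounded. Projecting $u_n$ therefore gives a section $v$ of $\mathcal F$ over $\{\psi<2\delta\}$ with
$$
|\nabla v|\le a^{-1}(1+C\delta)|\nabla u_n|+C.\tag{2.5}
$$

The set $\{\psi>\delta/2\}$ has area $O(n^{-1}\log n)$. Also, $|\nabla\psi|\le|\nabla u_n|+C$ wherever $0<\psi<2\delta$. The coarea formula and the Cauchy–Schwarz inequality give
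$$
\int_{\delta/2}^{\delta}\operatorname{length}\{\psi=t\}\,dt=O(n^{-1/2}\log n).
$$
By Sard's theorem, some such level set is a finite union of smooth closed curves of total length $O(n^{-1/2}\log n)$.

Cover each curve by a disc whose radius is its length. Whenever two discs meet, replace them by one disc that contains both and whose radius is the sum of theirs. This yields disjoint discs of total radius $r_0=O(n^{-1/2}\log n)$. Their complement is connected, avoids the level set, and contains a point with $\psi\le\delta/2$. Thus $v$ is defined on its closure, and $r_0>0$ by Lemma 1.

Now let each radius grow according to $\dot r_j=r_j$, merging discs as before, until the total radius reaches $\delta$. This takes time $T=\log(\delta/r_0)\ge\{1/2-o(1)\}\log n$. The annuli swept out are disjoint, and $\partial B_j$ has length at most $2\pi r_j$. By the Cauchy–Schwarz inequality and Lemma 1, the integral of $|\nabla v|^2$ over these annuli is
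$$
\int_0^T\sum_jr_j\int_{\partial B_j}|\nabla v|^2\,dt
\ge\int_0^T\sum_j\frac{L_j^2}{2\pi}\,dt
\ge(1-C\delta)\frac{4\pi T}{\nu}.
$$
Apply (2.5) and Minkowski's inequality, let $n\to\infty$, and then let $\delta\to0$. □

The next lemma, a form of the Cramér–Rao inequality, bounds both terms of this energy by the risk. It imposes no regularity on the convention. In our lower bounds the relevant targets lie in a ball about the origin, and projection onto that ball does not increase the loss. We may therefore assume that the estimator is bounded.

LEMMA 3. *Let $\hat\tau$ be bounded, and put $R(f)=E_f\rho^2\{\hat\tau,\tau_n(f)\}$. The function $u(f)=E_f\Xi(\hat\tau)$ is smooth on $\mathcal H$. For every orthonormal system $(e_j)$ in $\mathcal H$,*
$$
|u(f)-\Xi(\tau_n(f))|^2\le R(f),\qquad\sum_j|\partial_{e_j}u(f)|^2\le nR(f)/\sigma^2.
$$

PROOF. Given the predictors, the model is a Gaussian shift. Every derivative of the conditional expectation is bounded by a polynomial in the predictors, so $u$ is smooth. The first inequality follows from (2.4) and Jensen's inequality.

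The scores $Z_j=\sigma^{-1}\sum_ie_j(X_i)\varepsilon_i$ are centered and uncorrelated, with variance $n/\sigma^2$. Moreover,
$$
\partial_{e_j}u(f)=E_f[\{\Xi(\hat\tau)-\Xi(\tau_n(f))\}Z_j].
$$
Apply Bessel's inequality to each coordinate, and then use (2.4). □

**3. Optimal rates for estimators and confidence regions.** We first prove the lower bound, and then show that a standard post reduction procedure attains it.

3.1. *The lower bound.* We use the following condition.

ASSUMPTION 1. The degree satisfies $d\ge3$, and $\mu$ has a Lebesgue density on $\mathcal V$ that is bounded away from zero in a neighborhood of some radial link.

Cubic terms make symmetric links rare enough for a two-dimensional family to avoid them.

LEMMA 4. *If $d\ge3$, the links that are not asymmetric are covered by countably many smooth images of manifolds of dimension at most $\dim\mathcal V-3$.*

PROOF. A nontrivial stabilizer is a compact Lie group, so it contains some $O\ne I$ of finite order. Such matrices form countably many conjugacy classes. The links fixed by some member of the class of $O$ form the image of a vector bundle over that class. Its fiber dimension is the dimension of the fixed space of $O$ in $\mathcal V$.

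Diagonalize $O$ over $\mathbb C$, with eigenvalues $\lambda_j$ and coordinates $x_j$. Its conjugacy class has dimension $\#\{i<j:\lambda_i\lambda_j\ne1\}$. The codimension of its fixed space is the number of noninvariant monomials of degree at most $d$. The monomials $x_ix_j$, $i<j$, account for the dimension of the class, so it suffices to find three more.

If $\lambda_2=\bar\lambda_1$ is not real, take $x_1,x_2,x_1^2$. If all eigenvalues are real, arrange that $\lambda_1=-1$ and take $x_1,x_1^3,x_1x_2^2$. □

THEOREM 1. *Under Assumption 1, for $\nu\in\{2,4\}$ and $\tau\in\{\eta,\theta\}$,*
$$
\liminf_{n\to\infty}\frac{nR_n^\tau}{\log n}>0,\qquad
\liminf_{n\to\infty}\frac{nW_n^\tau}{\log n}>0 .
$$

PROOF. Let $g(|u|^2)$ be the radial link in the assumption. Choose the orthonormal vectors in (2.3) uniformly. Independently, choose $A$ uniformly from a small ball in $\mathcal H$ centered at $g(|x|^2)$. Put $f_s(x)=A(P_sx)$, where $P_s$ is the projection onto $\mathcal S_s$.

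For a fixed basis $\eta(s)$, the map $A\mapsto A\circ\eta(s)$ is a linear surjection onto $\mathcal V$. The link therefore has a bounded density supported near $g(|u|^2)$. By rotation invariance, this density does not depend on the basis. Thus, for every $s$,
$$
\text{the law of }f_s\text{ is at most }C\Pi.\tag{3.1}
$$
By surjectivity and Lemma 4, the pairs $(s,A)$ whose link is not asymmetric are covered by countably many smooth images of manifolds of dimension at most $2+\dim\mathcal H-3$. Their projection onto $\mathcal H$ is a null set. Hence $s\mapsto f_s$ is almost surely a test sphere for both choices of $\tau$.

Take any sequence of conventions and estimators, with risk functions $R_n(f)$. On each test sphere, Lemmas 2 and 3 give
$$
\liminf_{n\to\infty}\frac n{\log n}\int_MR_n(f_s)\,ds>0.
$$
Averaging over the spheres and using Fatou's lemma and (3.1) proves the first assertion.

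Now take a sequence of honest regions. On almost every test sphere, coverage holds for almost every $s$. The Kullback–Leibler divergence between the sample laws at $f_s$ and $f_{s'}$ is $n\|f_s-f_{s'}\|^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is below $1/2-2\alpha$ when $s'$ is within $cn^{-1/2}$ of $s$, for a small enough $c$. Under $f_s$, the region then covers both targets with probability greater than $1/2$. Consequently,
$$
\rho\{\tau_n(f_s),\tau_n(f_{s'})\}\le D_n(f_s)
$$
for almost all such pairs.

Let $u_n$ be the average of $s'\mapsto\Xi(\tau_n(f_{s'}))$ against a smooth radial probability kernel of radius $cn^{-1/2}$, whose gradient has $L^1$ norm $O(\sqrt n)$. Then, almost everywhere,
$$
\operatorname{dist}(u_n(s),\mathcal N_s)\le D_n(f_s),\qquad
|\nabla u_n(s)|\le C\sqrt n\,D_n(f_s).
$$
Lemma 2, Fatou's lemma and (3.1) prove the second assertion. □

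The argument also explains why we use average risk. On a single test sphere, the maximum risk of every procedure stays bounded away from zero. Otherwise the projection of $u(f_s)$ would be a global section of $\mathcal F$, contrary to Lemma 1.

3.2. *Attainment by principal Hessian directions.* Write $H(\theta)=E\nabla^2\theta(U)$.

ASSUMPTION 2. The prior $\mu$ has a bounded Lebesgue density and a compact support on which $H(\theta)$ is nonsingular.

Let $\Sigma_{YXX}=E\{(Y-EY)XX^{\mathsf T}\}$. Gaussian integration by parts gives $\Sigma_{YXX}=\eta H(\theta)\eta^{\mathsf T}$. As the convention $\eta(f)$, take its eigenvectors with nonzero eigenvalues, in decreasing order of those eigenvalues.

Let $\hat\Sigma$ be the sample covariance matrix of $X$, and put $\hat H=\hat\Sigma^{-1/2}\hat\Sigma_{YXX}\hat\Sigma^{-1/2}$. Select the $q$ eigenvalues of $\hat H$ largest in absolute value, arrange them in decreasing order, and multiply their eigenvectors by $\hat\Sigma^{-1/2}$ to obtain $\hat\eta$. Let $\hat\theta$ be the least squares polynomial fit of $Y$ on $\hat\eta^{\mathsf T}X$. Up to the ordering, this is the y-PHD procedure of [12] with a differentiable estimating equation. We project both estimates onto large fixed balls, and set them to zero when undefined.

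THEOREM 2. *Under Assumption 2, for $\nu\in\{2,4\}$, the average risks of $\hat\eta$ and $\hat\theta$ are $O((\log n)/n)$. Moreover, $W_n^\eta$ and $W_n^\theta$ are $O((\log n)/n)$.*

PROOF. The procedure depends on finitely many sample moments. Let $\xi$ be the norm of their error, so that $E_f\xi^2\le C/n$ uniformly on the support of $\Pi$. Let $\beta$ be the smallest gap between eigenvalues of $H(\theta)$.

For $\xi\le c$, we have $\|\hat H-\Sigma_{YXX}\|\le C\xi$. The nonzero eigenvalues of $\Sigma_{YXX}$ are bounded and bounded away from zero. The Weyl and Davis–Kahan inequalities therefore give
$$
\rho\{\hat\tau,\tau(f)\}\le C\min(1,\xi/\beta)\tag{3.2}
$$
for $\tau=\eta$. The least squares coefficients are $G$-equivariant, and are smooth functions of the moments and the basis near the compact set of true values. Thus (3.2) holds also for $\tau=\theta$. For $\xi>c$, it follows from boundedness.

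The map $\theta\mapsto H(\theta)$ is a linear surjection onto the symmetric matrices, so $H(\theta)$ has a bounded, compactly supported density. Its eigenvalues then have joint density at most $C\prod_{i<j}|\lambda_i-\lambda_j|$. Hence $\mu(\beta\le t)\le Ct^2$, and
$$
\int\min\{1,(n\beta^2)^{-1}\}\,d\mu\le C(\log n)/n.\tag{3.3}
$$
This proves the risk bounds.

Let $\hat\beta$ be the smallest gap among the selected sample eigenvalues. Choose $C_0$ so that $\xi\le C_0n^{-1/2}$ with probability at least $1-\alpha$. For large $n$, on this event $\sqrt n|\hat\beta-\beta|\le C$, so $\max(1,\sqrt n\hat\beta)$ and $\max(1,\sqrt n\beta)$ agree within a constant factor. By (3.2), the $\rho$-ball about $\hat\tau$ with radius $C_1/\max(1,\sqrt n\hat\beta)$ is honest if $C_1$ is large. Its median diameter is at most $C/\max(1,\sqrt n\beta)$, and (3.3) applies again. □

COROLLARY 1. *Under Assumptions 1 and 2, each of $R_n^\eta$, $R_n^\theta$, $W_n^\eta$ and $W_n^\theta$ has exact order $(\log n)/n$.*

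Both assumptions hold, for example, when $d=3$ and $\mu$ is uniform on a small ball about $|u|^2$. The gap $\beta$ plays no role in estimating the projection onto $\mathcal S(f)$, or in least squares with a known basis. Under Assumption 2, both have risk $O(1/n)$. The logarithm is thus the cost of selecting a basis.

**4. Optimal constants for predictors and coefficients.** We now consider two models in which the test spheres can be averaged exactly. We develop the tools common to both, and then treat each in turn.

4.1. *Two invariant models.* Fix a nonconstant radial link $\theta^\circ$.

In *Model A*, the link is $\theta^\circ$ and $q\ge2$ is arbitrary. Put $J=E\{\partial_1\theta^\circ(U)\}^2$.

In *Model B*, $q=2$ and the link is
$$
\theta_b(u)=\theta^\circ(u)+\sum_{j=1}^k(u_1\operatorname{Re}b_j+u_2\operatorname{Im}b_j)\,g_j(|u|^2).
$$
Here $k\ge4$, the $2k$ polynomials $u_ig_j(|u|^2)$ are orthonormal in $\mathcal V$, and $b$ is uniform on the sphere of radius $r>0$ in $\mathbb C^k$. In this model, let $J$ be the maximum over $b$ of the largest eigenvalue of $E\{\nabla\theta_b(U)\nabla\theta_b(U)^{\mathsf T}\}$.

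For a function of $f$, let $\nabla_\eta$ be the derivative along changes $\Delta$ of $\eta$ with $\eta^{\mathsf T}\Delta=0$, the link being fixed. Let $\nabla_b$ be the derivative along changes of $b$ in its complex orthogonal complement, the basis being fixed. Terms involving $b$ are omitted in Model A.

A change $\Delta$ moves $f$ in the direction $\nabla\theta(U)^{\mathsf T}\Delta^{\mathsf T}X$. Since $\Delta^{\mathsf T}X$ is centered and independent of $U$, this direction is orthogonal to all functions of $U$. Its squared norm is at most $J\|\Delta\|^2$, with equality in Model A. Changes of $b$ move $f$ isometrically. Lemma 3 therefore gives
$$
J^{-1}|\nabla_\eta u|^2+|\nabla_bu|^2\le nR(f)/\sigma^2.\tag{4.1}
$$

Choose the vectors in (2.3) uniformly. In Model B, independently choose a uniform pair of complex-orthogonal vectors $b,b'$ of length $r$, and set $b(s)=s_1b+s_2b'$. Let $f_s$ have basis $\eta(s)$ and link $\theta^\circ$ or $\theta_{b(s)}$. Multiplying $z$ and $b$ by a common phase leaves $f$ unchanged, so $f_s$ is well defined on $M$.

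The complex span of $b,b'$ has the law of the span of two independent complex Gaussian vectors. As $k\ge4$, their four real and imaginary parts are almost surely linearly independent. Then $\operatorname{Re}b(s)$ and $\operatorname{Im}b(s)$ are linearly independent for every $s$, so every $\theta_{b(s)}$ is asymmetric. A rotation moves the basis at speed $\sqrt2$ and the link at speed $r$. We thus have a test sphere for $\theta$ with $a=r/\sqrt2$.

LEMMA 5. *For these random spheres and any smooth function $u$ of $f$,*
$$
E\int_M|\nabla_su(f_s)|^2ds=\pi\int\Big\{\frac{4|\nabla_\eta u|^2}{q(p-q)}+\frac{r^2|\nabla_bu|^2}{k-1}\Big\}\,d\Pi .
$$

PROOF. A unitary change of $(s_1,s_2)$ preserves the laws of $(z,z')$ and $(b,b')$. The left-hand side is therefore $\pi$ times the expected integrand at $s=(1,0)$. The two orthonormal tangent directions at this point move $(z,b)$ by $(z',b')$ and $(iz',ib')$.

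In either direction, given $f$, the change $\Delta\eta^{\mathsf T}$ is isotropic in the $q(p-q)$-dimensional space of maps $\mathcal S(f)\to\mathcal S(f)^\perp$, and has squared norm $2$. Given $(\eta,b)$, the change in $b$ is centered and independent of $\Delta$. It is isotropic in real dimension $2(k-1)$, with squared norm $r^2$. Adding the contributions of the two directions gives the formula. □

For the upper bounds we need an efficient preliminary estimate. Write $O_j(t)$ for a quantity whose $L^j$ norm, given the true parameter, is uniformly at most $Ct$. Let $\hat f$ be the least squares estimate in $\mathcal H$, set to zero if the empirical Gram matrix of an orthonormal basis has an eigenvalue below $1/2$. That matrix is $I+O_j(n^{-1/2})$ for every $j$. Hence
$$
\hat f-f=e+O_2(n^{-1})=O_4(n^{-1/2}),
$$
where $e$ is centered with covariance $\sigma^2I/n$.

In both models, the even part of $f$ determines the subspace, and the derivatives computed above are injective. The support of $\Pi$ is therefore a compact smooth submanifold of $\mathcal H$. Let $\tilde f$ be a point of it nearest to $\hat f$. Then $\tilde f-f$ is the tangential projection of $\hat f-f$, up to an error of at most $C\|\hat f-f\|^2$. For a suitable representation of $\tilde f$, it follows that
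$$
\tilde\eta-\eta=\Delta+O_2(n^{-1}),\qquad\tilde b-b=\zeta_b+O_2(n^{-1}),\tag{4.2}
$$
and both differences are $O_4(n^{-1/2})$. Here $\eta^{\mathsf T}\Delta=0$, and in Model A, $\Delta$ is isotropic with variance $\sigma^2/(nJ)$ per coordinate. In Model B, $\zeta_b$ is isotropic in the tangent space of the sphere, with variance $\sigma^2/n$ per coordinate.

4.2. *Risk of a planar rotation.* Identify a real matrix having two columns with a complex vector $y$. Define
$$
h(y)=\sum_jc_jy_j^\nu,\qquad T(y)=y\exp\{-i\arg h(y)/\nu\},
$$
where $c_j=1$ for $\nu=4$ and $c_j=j$ for $\nu=2$. Any argument may be used when $h(y)=0$. Elsewhere, modulo $G$, the matrix $T(y)$ is well defined and is unchanged by rotating or reflecting $y$.

For $\nu=4$, the sum of the fourth powers of the real entries equals $\frac34\sum|y_j|^4+\frac14\operatorname{Re}h(y)$. Thus $T$ is the quartimax rotation, which for orthonormal columns coincides with raw varimax (Kaiser [11], Harman [7]).

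We let $y$ be uniform on one of two manifolds $\mathcal Y$, with a subspace $\mathcal W_y$ of complex dimension $l$ at each point:

(a) $\mathcal Y=\{y\in\mathbb C^{l+2}:y^{\mathsf T}y=0,\ |y|^2=2\}$ and $\mathcal W_y=\{w:y^{\mathsf T}w=y^*w=0\}$, with $l\ge2$;

(b) $\mathcal Y=\{y\in\mathbb C^{l+1}:|y|=r\}$ and $\mathcal W_y=\{w:y^*w=0\}$, with $l\ge1$.

Let $|h'(y)|$ be the norm of the complex differential $dh$ restricted to $\mathcal W_y$.

LEMMA 6. *In both cases, $P(|h(y)|\le t)\le Ct^2$ for $t>0$. For $0<t\le1$,*
$$
E\Big[\frac{|y|^2|h'(y)|^2}{|h(y)|^2};\ |h(y)|>t\Big]\le2\nu l\log(1/t)+C .
$$

PROOF. Suppose that $h(y)=0$ and $|h'(y)|=0$. The vector $(c_jy_j^{\nu-1})_j$ is then a combination of $y$ and $\bar y$ in case (a), and a multiple of $\bar y$ in case (b). Multiplying by $y^{\mathsf T}$ shows that the coefficient of $\bar y$ is zero. In case (b), this forces $y=0$. In case (a), all nonzero $y_j^2$ are equal if $\nu=4$, and exactly one $y_j$ is nonzero if $\nu=2$. Either contradicts $y^{\mathsf T}y=0$. So $h:\mathcal Y\to\mathbb C$ is a submersion at its zeros, and compactness gives the first claim.

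Form $y(s)=s_1y+s_2y'$ in the same way as $z(s)$ or $b(s)$, and put $\varphi(s)=\log|h(y(s))|$. In the coordinate $x=s_2/s_1$, the metric of $M$ is $|dx|^2/(1+|x|^2)^2$, and
$$
\varphi=\log|h(y+xy')|-\tfrac\nu2\log(1+|x|^2).
$$
The Laplacian of $\varphi$ is therefore $-2\nu$ away from the zeros of $h$. Integration by parts against $(\varphi-\log t)_+$ gives
$$
\int_{\{\varphi>\log t\}}|\nabla\varphi|^2=2\nu\int_M(\varphi-\log t)_+\le2\nu\pi\{\log(1/t)+C\}.
$$
At $x=0$ we have $|\nabla\varphi|^2=|dh(y')|^2/|h(y)|^2$, whose conditional mean given $y$ is $|y|^2|h'(y)|^2/\{l|h(y)|^2\}$. Averaging as in Lemma 5 proves the second claim. □

LEMMA 7. *Let the true parameter determine a uniform $y\in\mathcal Y$ and an independent number $\omega\ge n^{-1/2}$ with $E\omega^2=O(1/n)$. Suppose that $\tilde y\in\mathcal Y$ satisfies*
$$
\tilde y-y=\zeta+\chi y+O_2(\omega^2)=O_4(\omega),
$$
*where $\chi=O_2(\omega)$ is a complex scalar and $\zeta\in\mathcal W_y$. Suppose also that, given $y$, the real vector $\zeta$ has second moment matrix $(v/n)I$ on $\mathcal W_y$, for a constant $v>0$. Then*
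$$
E\rho^2\{T(\tilde y),T(y)\}\le\{1+o(1)\}\frac{vl\log n}{\nu n}.
$$

PROOF. Let $\phi\in[-\pi,\pi]$ be the difference of the arguments of $h(\tilde y)$ and $h(y)$. Then
$$
\rho\{T(\tilde y),T(y)\}\le|\tilde y-y|+|y||\phi|/\nu .
$$
The first term has mean square $O(1/n)$. By Lemma 6 and independence, the event $|h(y)|\le\omega$ has probability $O(1/n)$.

We have $dh(y)=\nu h(y)$, and $|\arg(1+w)-\operatorname{Im}w|\le C|w|^2$ for all complex $w$. Since $h$ is bounded on $\mathcal Y$, it follows that
$$
\phi=\operatorname{Im}\{dh(\zeta)/h(y)\}+O_2(\omega+\omega^2/|h(y)|^2).
$$
Lemma 6 implies $E[|h(y)|^{-4};|h(y)|>t]\le Ct^{-2}$. On the event $|h(y)|>\omega$, the remainder therefore contributes $O(1/n)$ in mean square. Because $\omega\ge n^{-1/2}$, the leading term contributes at most
$$
\frac vnE\Big[\frac{|h'(y)|^2}{|h(y)|^2};\ |h(y)|>n^{-1/2}\Big]\le\frac{v(\nu l\log n+C)}{n|y|^2}.
$$
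Minkowski's inequality gives the result. □

4.3. *Sufficient predictors.* In Model A, the information bound for the sum of the squared principal angles between the estimated and true subspaces is
$$
\varrho_n=q(p-q)\sigma^2/(nJ).
$$

We select a basis as follows. Let $P$ be the projection onto the subspace, and let $K$ consist of the first $q-2$ columns of $I_p$. Obtain $q-2$ basis vectors by applying Gram–Schmidt to $PK$. The remaining plane lies in $K^\perp\cong\mathbb R^{p-q+2}$, and we apply $T$ to any orthonormal basis of it. On the null set where $PK$ loses rank, the choice is arbitrary. Applied to $f$, this rule defines the convention, and applied to $\tilde f$, it defines the estimator.

THEOREM 3. *In Model A, for $\nu\in\{2,4\}$,*
$$
\frac1{2\nu}\le\liminf_{n\to\infty}\frac{R_n^\eta}{\varrho_n\log n}\le\limsup_{n\to\infty}\frac{R_n^\eta}{\varrho_n\log n}\le\frac{q-1}{q\nu},
$$
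*and the rule above satisfies the upper bound. In particular, for $q=2$,*
$$
R_n^\eta\sim\frac{(p-2)\sigma^2}{\nu J}\,\frac{\log n}n ,
$$
*and for $\nu=4$ this risk is attained by varimax rotation.*

PROOF. Take any sequence of conventions and estimators, with average risks $\bar R_n$. By Lemmas 3 and 5 and (4.1), the expected energy in Lemma 2 is at most
$$
\pi n\bar R_n\Big\{\frac{4J}{q(p-q)\sigma^2}+\kappa\Big\}.
$$
Apply Lemma 2 with $a=1$ and Fatou's lemma, and then let $\kappa\to0$. This gives the lower bound.

For $q=2$, the upper bound follows from (4.2) and Lemma 7, with $\omega=n^{-1/2}$, $l=p-2$ and $v=\sigma^2/J$.

Let $q\ge3$. Put $B=K^{\mathsf T}PK$, let $\lambda^2$ be its smallest eigenvalue, and set $\omega=n^{-1/2}/\lambda$. Let $\tilde P$ be the estimated projection. Write the Gram–Schmidt factorization of $PK$ as $QR$. The Gram–Schmidt basis of $\tilde PK$ equals that of
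$$
Q+(\tilde P-P)KR^{-1},
$$
and $R^{-1}$ has operator norm $1/\lambda$. Gram–Schmidt is smooth near the compact set of orthonormal systems. Hence the first $q-2$ columns, and the projection onto the remaining plane, change by at most $C\|\tilde P-P\|/\lambda$. Their first-order expansions have remainder at most $C\|\tilde P-P\|^2/\lambda^2$. When $\|\tilde P-P\|>c\lambda$, both bounds hold by boundedness.

Let $y$ be a uniformly chosen orthonormal basis of the remaining plane. To first order, the change of subspace moves $y$ by $\Delta\eta^{\mathsf T}y$. A correction in $\operatorname{span}(PK)$ is needed to keep it orthogonal to $K$. Solving for that correction shows that a suitable basis $\tilde y$ of the estimated plane satisfies
$$
\tilde y-y=L\Delta\eta^{\mathsf T}y+O_2(\omega^2)=O_4(\omega),\qquad
L=(I-PKB^{-1}K^{\mathsf T})(I-P).
$$

The law of $P$ is invariant under orthogonal maps that fix $K$, and these maps leave $B$ unchanged. So $y$ is uniform and independent of $\omega$. By the same invariance, $E(LL^{\mathsf T}\mid y)$ is a constant multiple of the identity on the $(p-q)$-dimensional space orthogonal to $K$ and to the plane. Direct multiplication gives
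$$
\operatorname{tr}(LL^{\mathsf T})=p-q+\operatorname{tr}(B^{-1}-I).
$$

The matrix $B$ has the law of $(S_1+S_2)^{-1/2}S_1(S_1+S_2)^{-1/2}$, where $S_1,S_2$ are independent standard Wishart matrices of order $q-2$, with $q$ and $p-q$ degrees of freedom. The inverse Wishart formula gives $ES_1^{-1}=I/\{q-(q-2)-1\}=I$ (Gupta and Nagar [6]). Therefore
$$
E\operatorname{tr}(B^{-1}-I)=E\operatorname{tr}(S_1^{-1}S_2)=(q-2)(p-q).
$$
In particular, $E\omega^2=O(1/n)$, so the first $q-2$ columns contribute $O(1/n)$ to the risk. The constant multiple above is $q-1$. Lemma 7 now applies with $l=p-q$ and $v=(q-1)\sigma^2/J$, and gives the upper bound. □

4.4. *Post reduction coefficients.* In Model B, choose the basis in which the coefficient vector is $T(b)$, and estimate that vector by $T(\tilde b)$.

THEOREM 4. *In Model B, suppose that $p-2\ge2(k-1)J/r^2$. Then, for $\nu\in\{2,4\}$,*
$$
R_n^\theta\sim\frac{(k-1)\sigma^2}{\nu}\,\frac{\log n}{n}.
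$$
*The rule above attains this risk. For $\nu=4$, it is the quartimax rotation of the $k\times2$ coefficient matrix.*

PROOF. The condition on $p$ says that $2/(p-2)\le r^2/\{(k-1)J\}$. For a procedure with average risk $\bar R_n$, Lemmas 3 and 5 and (4.1) therefore bound the expected energy in Lemma 2 by
$$
\pi n\bar R_n\Big\{\frac{r^2}{(k-1)\sigma^2}+\kappa\Big\}.
$$
Since $a=r/\sqrt2$, the constant in Lemma 2 is $\pi r^2/\nu$. Fatou's lemma, followed by $\kappa\to0$, gives the lower bound.

The tangent space of the sphere at $b$ is the orthogonal sum of $\mathcal W_b$ and the real span of $ib$. By (4.2), Lemma 7 applies in case (b) with $\omega=n^{-1/2}$, $l=k-1$ and $v=\sigma^2$. It gives the matching upper bound. □

The number $J$ does not depend on $p$, so the condition holds for all sufficiently large $p$. If the basis were known, least squares for the $2k$ real coefficients would have total asymptotic variance $2k\sigma^2/n$. This is the naive variance of [12]. Theorem 4 shows that the smallest possible average risk is asymptotically $\{(k-1)/(2k\nu)\}\log n$ times as large.

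**5. Conclusions.** At a fixed distribution with distinct eigenvalues, the theory of [12] assigns a finite variance correction to the reduction step. Our results are consistent with that theory, and show how far it can be strengthened. Under the priors considered here, no choice of basis keeps the average inflation bounded as $n$ grows. Under Assumptions 1 and 2, principal Hessian directions already have the best possible rate. In the two-index models of Section 4, classical rotations also attain the best constant. The logarithm grows slowly, and we have not studied its numerical effect at moderate sample sizes.

The lower bounds concern whole loading matrices and coefficient vectors with nonrandom targets. They do not apply to rotation-invariant summaries, or to targets defined by the realized estimate of the basis. For $q\ge3$, the constants in Theorem 3 differ by the factor $2(q-1)/q$, and we have not closed this gap. The exact constants for general priors and for confidence regions also remain open.
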